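# Correlated Equilibria Are Exponentially Harder Than Nash Equilibria to Learn Offline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline learning in $m$-player Markov games when the behavior policy is known and the data cover an equilibrium together with its unilateral deviations. If that equilibrium is Nash, polynomially many samples are known to suffice. We show that this fails for correlated and coarse correlated equilibria, which reverses the order familiar from online learning. With $N=2^m$ joint actions, coverage coefficient $C$ and effective horizon $H$, the best gap attainable from $N^\alpha$ independent samples is of order $H\min\{1,(1-\alpha)H\log C\}$ as $m\to\infty$. The obstacle is the independence of the samples. If the logged players revise their actions one at a time, the sample complexity at fixed horizon drops to $m^{\Theta(\log C/\varepsilon)}$. If they tremble around a persistent action profile, it becomes fully polynomial. All three kinds of data have the same marginal distribution, and hence the same coverage coefficients.

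## 1 Introduction

In offline reinforcement learning, a policy must be chosen from a fixed log of past interaction. When several agents interact, the goal is an equilibrium: Nash (NE), correlated (CE) or coarse correlated (CCE). A central difficulty is that the number $N$ of joint actions is exponential in the number of players. In online learning, relaxing NE to CE or CCE is the standard way to avoid this cost.

Zhang, Bai and Jiang (2023) treat the three notions in one offline framework. Their V-type algorithm uses importance weighting with a known behavior policy, and pays for the log-size of a policy class. Product policies have few parameters, so the cost is polynomial when the data cover an NE and its unilateral deviations. Correlated policies have $N-1$ parameters per state, so the same guarantee is linear in $N$ for CE and CCE. One might expect a better class or algorithm to remove this factor, since correlated equilibria have sparse approximations and are easier to learn online. This leads to our question:

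> *Does unilateral coverage of a correlated equilibrium make one learnable from polynomially many samples, as it does for a Nash equilibrium?*

**A reversed hierarchy.** It does not. Even with binary actions, five states, a uniform behavior policy and a constant coverage coefficient $C$, finding an $\varepsilon$-CCE takes $N^{1-O(\varepsilon/\log C)}$ independent samples (Theorem 4). Each notion is compared under its own coverage assumption: correlation makes the goal easier, but weakens the assumption by much more.

**A matching algorithm.** We give an algorithm whose sample size is sublinear in $N$ (Theorem 2). Together, the two bounds determine the minimax gap up to an absolute constant, including its dependence on coverage and horizon (Corollary 5).

**Dependent data help.** The learner needs to observe several deviations *from the same action profile*. Independent samples rarely provide this, but logs of players with inertia do (Section 5). For fixed horizon, fixed $C\ge64$ and small $\varepsilon$, the sample complexities are as follows.

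| Data, all with the same marginal | NE | CE and CCE |
|---|---|---|
| Independent | polynomial | $N^{1-\Theta(\varepsilon/\log C)}$ |
| One player revises at a time | polynomial | $m^{\Theta(\log C/\varepsilon)}$ |
| Trembles around a profile | polynomial | polynomial |

### 1.1 Related Work

**Offline RL.** With one agent, covering a deterministic optimal policy suffices for learning (Rashidinejad et al., 2021). Ji et al. (2026) prove lower bounds for offline bandits with many optimal arms, and our first hard game contains a bandit of this kind. Exponents of the form $1-1/k$, arising from $k$-fold collisions, are familiar from property testing (Raskhodnikova et al., 2009).

**Markov games.** Online, CE and CCE of finite-horizon games are learnable with polynomially many samples (Song et al., 2021; Jin et al., 2021). NE requires exponentially many queries (Rubinstein, 2016).

**Offline Markov games.** Unilateral coverage was introduced by Cui and Du (2022a) and Zhong et al. (2022). From them we borrow the device of hiding a payoff behind a joint deviation. Cui and Du (2022b) obtain NE bounds that scale with the sum of the action set sizes. They and Zhang et al. (2023) minimize an upper confidence bound on the gap, as we do. Other work obtains efficient learning from low interaction rank (Zhan et al., 2024), or studies regularized games under coverage anchored at a reference policy (Chen and Zhang, 2026). For unstructured games, we know of no earlier separation between NE and CE under unilateral coverage, and no CE bound with an exponent of $N$ below one for binary actions.

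**Learning from dynamics.** Local random walks can be more useful than independent samples for learning Boolean functions (Bshouty et al., 2005) and graphical models (Bresler et al., 2014; Dutt et al., 2021). Section 5 finds such an effect for equilibria. Reweighting a distribution by a power of a function, as in Lemma 1, is also used in sum-of-squares rounding (Barak et al., 2014).

## 2 Preliminaries

**Notations.** For a nonnegative measure $\nu$ on a finite set, write $\nu[f]=\sum_x\nu(x)f(x)$, $|\nu|=\nu[1]$ and $\bar\nu=\nu/|\nu|$. The letter $c$ denotes a positive absolute constant.

### 2.1 Multi-player Markov games

There are $m$ players, each with an action set $\mathcal A_i$ of size $A\ge2$. The set $\mathcal A$ of joint actions, or *profiles*, has size $N=A^m$. The state space $\mathcal S$ has size $S$, and play starts at $s_0$. The transition kernel $P$ and the deterministic rewards $r_i(s,\mathbf a)\in[0,1]$ are unknown. The discount factor is $\gamma$, and $H=1/(1-\gamma)$.

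For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $V_i^\pi$ be player $i$'s discounted return from $s_0$. Let $d^\pi$ be the normalized discounted state occupancy.

### 2.2 Offline data

The dataset contains $n$ tuples $(s,\mathbf a,\mathbf r,s')$ with $s\sim d_S$, $\mathbf a\sim d_A(\cdot|s)$, $\mathbf r=(r_i(s,\mathbf a))_i$ and $s'\sim P(\cdot|s,\mathbf a)$. The learner knows $d_A$. The tuples are independent until Section 5.

## 3 Equilibria and Coverage

A *modification* for player $i$ is a map $\phi:\mathcal S\times\mathcal A_i\to\mathcal A_i$. The policy $\phi\diamond\pi$ draws $\mathbf a\sim\pi(\cdot|s)$ and replaces $a_i$ by $\phi(s,a_i)$. Define
$$\mathrm{Gap}^{\rm EQ}(\pi)=\max_i\max_\phi\big(V_i^{\phi\diamond\pi}-V_i^\pi\big).$$
For CE, all modifications are allowed. For CCE and NE, they must ignore their second argument. For NE, $\pi$ must also be a product policy. An *exact* equilibrium has gap at most zero. Note that $\mathrm{Gap}^{\rm CCE}\le\mathrm{Gap}^{\rm CE}$.

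**Definition.** A policy $\pi$ is *$(C,C_S)$-covered* if, for the identity and every allowed modification $\phi$ of every player,
$$(\phi\diamond\pi)(\mathbf a|s)\le C\,d_A(\mathbf a|s),\qquad d^{\phi\diamond\pi}(s)\le C_S\,d_S(s)\qquad\text{for all }s,\mathbf a.$$

These are density-ratio versions of the two V-type coefficients of Zhang et al. (2023). For all three notions, the first condition is equivalent to
$$\pi_{-i}(\mathbf a_{-i}|s)\le C\,d_A(\mathbf a|s)\qquad\text{for all }i,s,\mathbf a.\tag{1}$$
We assume that $C\ge3$ and that the learner knows $C$.

## 4 Information-Theoretic Results for Independent Data

### 4.1 Algorithm

We build the policy class from the data, one state at a time.

**Tests.** Fix a state $s$. A *test* $j=(i,\phi,y)$ consists of a player $i$, a map $\phi:\mathcal A_i\to\mathcal A_i$, and a score $y$ assigned to tuples. The score is one of
$$1+r_i,\qquad 2-r_i,\qquad 1+\mathbb 1[s'\in E]\quad(E\subseteq\mathcal S).$$
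Write $\phi\mathbf a=(\phi(a_i),\mathbf a_{-i})$, and let $q_j(\mathbf a)\in[1,2]$ be the mean score of a tuple logged at $(s,\phi\mathbf a)$. The set $\mathcal J$ of tests has size $J=mA^A(2^S+2)$. Put
$$\|\mu-\mu'\|=\max_{j}\big|\mu[q_j]-\mu'[q_j]\big|.$$
Distributions that are close in this sense give similar rewards and transitions under every unilateral deviation.

**Tilting.** For a measure $\nu$ on $\mathcal A$ and a sequence of tests $\mathbf j=(j_1,\dots,j_\ell)$, define
$$\nu_{\mathbf j}(\mathbf a)=\nu(\mathbf a)\,q_{j_1}(\mathbf a)\cdots q_{j_\ell}(\mathbf a).$$
Mixtures of these tilts can imitate every covered distribution.

**Lemma 1.** *Suppose $\mu\le C\nu$ and $|\mu|,|\nu|\in(0,1]$. For every $k\ge1$, some $\rho\in\operatorname{conv}\{\bar\nu_{\mathbf j}:\mathbf j\in\mathcal J^k\}$ satisfies $\big\||\mu|\rho-\mu\big\|\le 2\ln C/k$.*

One tuple at each of $k$ prescribed neighbors of $\mathbf a$ gives an unbiased estimate of $\nu_{\mathbf j}(\mathbf a)$. Under uniform play, about $N(n/N)^k$ profiles have such tuples. This number can be large even when almost no profile has been observed.

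**Menus.** A *menu* at $s$ is a finite set $\mathcal M_s\subset\Delta(\mathcal A)$, with an estimate $\hat q_j(\rho)$ of $\rho[q_j]$ for each item $\rho$ and test $j$. For CE and CCE, our menu contains point masses at frequently logged profiles and estimated tilts on the others. For NE, it is a net of product distributions. Appendix A gives the constructions.

**Algorithm 1.** The inputs are the data, an accuracy $\eta$ and a threshold $T_0$.

1. At each state with at least $T_0$ tuples, build a menu from the first $T_0$.
2. Let $\Pi$ contain the policies that play an element of $\operatorname{conv}\mathcal M_s$ at these states and play uniformly elsewhere. For NE, use $\mathcal M_s$ in place of its convex hull.
3. Let $\mathcal V$ contain all games whose test means agree with every menu estimate to within $10\eta$.
4. Output $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{G\in\mathcal V}\mathrm{Gap}^{\rm EQ}_G(\pi)$.

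If a step is undefined, output the uniform policy.

### 4.2 Theoretical guarantees

Let $\varepsilon,\delta\in(0,1)$ and let $k\ge1$ be an integer. We write $\mathrm{poly}$ for a fixed polynomial in $m,A,S,H,C,C_S,k,1/\varepsilon$ and $\ln(1/\delta)$.

**Theorem 2.** *Let $\mathrm{EQ}\in\{\mathrm{CE},\mathrm{CCE}\}$, and let $\pi$ be any $(C,C_S)$-covered policy. If $n\ge\mathrm{poly}\cdot N^{1-1/(k+2)}$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}^{\rm EQ}(\hat\pi)\le\mathrm{Gap}^{\rm EQ}(\pi)+\frac{4H^2\ln C}{k}+\varepsilon.\tag{2}$$

For comparison, we record the Nash case, which is essentially due to Cui and Du (2022b) and Zhang et al. (2023).

**Proposition 3.** *If $\pi$ is a $(C,C_S)$-covered product policy and $n\ge\mathrm{poly}$, then $\mathrm{Gap}^{\rm NE}(\hat\pi)\le\mathrm{Gap}^{\rm NE}(\pi)+\varepsilon$ with probability at least $1-\delta$.*

### 4.3 Separation from Nash equilibria

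The trade-off in Theorem 2 is unavoidable.

**Theorem 4.** *Let $A=2$, $\gamma\ge1/2$, $64\le C\le N/8$ and $n\le N^{1-1/(k+1)}$. For every learner there is a five-state game, with uniform $d_A$ and a $(C,4)$-covered exact CE, in which*
$$\mathbb E\,\mathrm{Gap}^{\rm CCE}(\hat\pi)\ge cH\min\Big\{1,\frac{H\ln C}{k}\Big\}.$$
*This holds even if the output may depend on the history of play.*

Taking $k=m$ shows that even $N/2$ samples leave a gap of $\Omega(1/m)$.

Fix $\mathrm{EQ}\in\{\mathrm{CE},\mathrm{CCE}\}$. Let $\mathfrak R_m(n)$ be the minimax expected gap over five-state, binary-action instances that have a $(C,4)$-covered exact equilibrium of this type.

**Corollary 5.** *Fix $\alpha\in(0,1)$, $C\ge64$ and $\gamma\ge1/2$. For all sufficiently large $m$, up to absolute constants,*
$$\mathfrak R_m(N^\alpha)\asymp H\min\{1,(1-\alpha)H\ln C\}.$$

For NE, the corresponding quantity tends to zero for every $\alpha>0$.

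**Example.** Player 1 will join a project only if it is safe. About a $1/C$ fraction of the profiles are safe, and each of the others causes failure with probability $t$. The uniform lottery over safe profiles is a well-covered equilibrium. However, seeing a profile succeed $k$ times multiplies its odds of being safe by only $(1-t)^{-k}$. Locating any safe profile therefore requires seeing it about $\ln C/t$ times.

## 5 Dependent Data

Now let $d_A(\cdot|s)$ be a product distribution. The data consist of $T$ independent *sessions* of $L$ tuples each, so $n=TL$. A session draws $s\sim d_S$ and $\mathbf a^1\sim d_A(\cdot|s)$. It then logs tuples at $(s,\mathbf a^1),\dots,(s,\mathbf a^L)$, each with a freshly drawn next state. This models repeated encounters of one group of players with the same situation.

To *refresh* a profile, choose a player uniformly at random and redraw her action from her behavior policy. We consider two processes:

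- **Revision data:** $\mathbf a^{l+1}$ is a refresh of $\mathbf a^l$.
- **Tremble data:** $\mathbf a^2,\dots,\mathbf a^L$ are independent refreshes of $\mathbf a^1$.

Each tuple has the same law as in Section 2.2. We run Algorithm 1 with $T_0$ counting sessions, using the menus of Appendix B.

**Theorem 6.** *Let $\mathrm{EQ}$ and $\pi$ be as in Theorem 2. Each of the following holds with probability at least $1-\delta$.*

*(a) For revision data with $L\ge2k+2$ and $T\ge\mathrm{poly}\cdot(2m^2C^2)^{k+1}$, the output satisfies (2).*

*(b) For tremble data with $T,L\ge\mathrm{poly}$, the output satisfies $\mathrm{Gap}^{\rm EQ}(\hat\pi)\le\mathrm{Gap}^{\rm EQ}(\pi)+\varepsilon$.*

The exponent in (a) has the right order. The construction that shows this also gives an exponential lower bound for independent data with full support and no noise.

**Theorem 7.** *Fix $C\ge64$ and $k\ge3$, and let $m$ be sufficiently large. Consider binary-action normal-form games with deterministic payoffs in which uniform play covers an exact CE with coefficient $C$. Under uniform play, the worst-case expected CCE gap of every learner is at least*

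*(a) $c\min\{1,\ln C/k\}$, for revision data with any $L$ and $n\le m^{k-2}$;*

*(b) $c$, for independent data with $n\le2^{m/8}$.*

Define $\mathfrak R_m^{\rm rev}$ like $\mathfrak R_m$, using revision data and the best session length.

**Corollary 8.** *Fix $\beta\ge1$, $C\ge64$ and $\gamma$. For all sufficiently large $m$, up to constants depending only on $\gamma$,*
$$\mathfrak R_m^{\rm rev}(m^\beta)\asymp\min\{1,\ln C/\beta\}.$$

## 6 Discussion and Conclusion

**What coverage measures.** Unilateral coverage says that each deviation is observed often enough on average. That is enough to evaluate a given policy, and hence to search a small class such as the product policies. Finding a correlated equilibrium can require joint observations around individual profiles. Our bounds show that $k$ such observations yield a gap of order $\ln C/k$. Their cost depends on how the log was generated, and its marginal distribution does not determine that cost.

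**Conclusion and open problems.** We determined the exponents for independent and revision data up to constant factors. The exact constants remain open, as does the horizon dependence in Corollary 8. Our algorithm is not computationally efficient. It would also be interesting to extend Section 5 from sessions to a single long trajectory.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Let $\tau=|\mu|$, so that $\bar\mu\le(C/\tau)\bar\nu$. Fix $\lambda\in\Delta(\mathcal J)$ and put $q=\sum_j\lambda_jq_j$. Expanding $q^k$ shows that the distribution $\rho_\lambda\propto\nu q^k$ lies in the stated convex hull. Applying Jensen's inequality twice,
$$\rho_\lambda[q]=\frac{\bar\nu[q^{k+1}]}{\bar\nu[q^k]}\ge\bar\nu[q^k]^{1/k}\ge\Big(\frac\tau C\Big)^{1/k}\bar\mu[q^k]^{1/k}\ge\Big(\frac\tau C\Big)^{1/k}\bar\mu[q]\ge\bar\mu[q]-\frac{2\ln(C/\tau)}k.$$

The expression $\rho[q]-\bar\mu[q]$ is affine in each of $\rho$ and $\lambda$. By the minimax theorem, a single $\rho$ in the hull satisfies $\rho[q_j]\ge\bar\mu[q_j]-2\ln(C/\tau)/k$ for all $j$. The family $\{q_j\}$ is closed under $q\mapsto3-q$, so the bound is two-sided. Multiply by $\tau$ and use $\tau\ln(C/\tau)\le\ln C$, which holds for $\tau\le1$ and $C\ge e$. ∎

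### A.2 From menus to equilibria

For all the upper bounds, set
$$\eta=\frac{\varepsilon}{62H^2},\qquad\iota=\ln\frac{20SNJ^{k+1}}{\delta}.$$
Both $1/\eta$ and $\iota$ are polynomially bounded. At a fixed state, write $\mu=\pi(\cdot|s)$ and $d=d_A(\cdot|s)$. Call a menu *$\kappa$-good* if:

1. $|\hat q_j(\rho)-\rho[q_j]|\le10\eta$ for all items $\rho$ and tests $j$.
2. Some $\mu'\in\operatorname{conv}\mathcal M_s$ has $\|\mu'-\mu\|\le\kappa+10\eta$. For NE, we require $\mu'\in\mathcal M_s$.

In the next lemma, an independent tuple counts as a session of length one.

**Lemma 9.** *Suppose $T_0\ge\iota$ sessions at any one state yield a $\kappa$-good menu with probability at least $1-\delta/(2S)$. If $T\ge8SC_ST_0/\eta$, then with probability at least $1-\delta$,*
$$\mathrm{Gap}^{\rm EQ}(\hat\pi)\le\mathrm{Gap}^{\rm EQ}(\pi)+2H^2\kappa+\varepsilon.$$

*Proof.* By a Chernoff bound, a state with $d_S(s)\ge\eta/(SC_S)$ receives fewer than $T_0$ sessions with probability at most $e^{-\iota}$. So, with probability at least $1-\delta$, all such states have menus and all menus are good. On this event the true game belongs to $\mathcal V$.

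Let $\pi'\in\Pi$ play the distribution $\mu'$ at each state with a menu. Fix $G\in\mathcal V$, a player $i$, and a modification $\phi$ that is allowed or is the identity. Let $(r,K,V)$ be player $i$'s state reward, the state transition kernel and her value function under $\phi\diamond\pi$ in the true game. Let $(r',K',V')$ be the same objects under $\phi\diamond\pi'$ in $G$.

At a state with a menu, the corresponding test means differ by at most $b=\kappa+30\eta$. Hence $|r'-r|\le b$ there, and the rows of $K'$ and $K$ are within $b$ in total variation. The remaining states have total $d^{\phi\diamond\pi}$-mass at most $\eta$, by coverage. Subtracting the two Bellman equations gives
$$V'(s_0)-V(s_0)=H\,\mathbb E_{s\sim d^{\phi\diamond\pi}}\big[(r'-r+\gamma(K'-K)V')(s)\big].$$
Since $V'\in[0,H]$ and $1+\gamma H=H$, the right side is at most $H^2(b+\eta)$ in absolute value. Therefore
$$\mathrm{Gap}(\hat\pi)\le\max_{G\in\mathcal V}\mathrm{Gap}_G(\hat\pi)\le\max_{G\in\mathcal V}\mathrm{Gap}_G(\pi')\le\mathrm{Gap}(\pi)+2H^2(\kappa+31\eta).\qquad∎$$

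**Lemma 10.** *Let $W_{\mathbf j}$, for $\mathbf j\in\mathcal J^k\cup\mathcal J^{k+1}$, be nonnegative measures. Suppose that for all $\mathbf j\in\mathcal J^k$ and $j\in\mathcal J$, the numbers*
$$|W_{\mathbf j}|,\qquad W_{\mathbf j}[q_j],\qquad|W_{(\mathbf j,j)}|\tag{3}$$
*are within a factor $1\pm\eta$ of $|\nu_{\mathbf j}|$, $\nu_{\mathbf j}[q_j]$ and $\nu_{\mathbf j}[q_j]$, respectively. Define items $\rho_{\mathbf j}=\bar W_{\mathbf j}$ and estimates $\hat q_j(\rho_{\mathbf j})=|W_{(\mathbf j,j)}|/|W_{\mathbf j}|$. Then both $\rho_{\mathbf j}[q_j]$ and $\hat q_j(\rho_{\mathbf j})$ are within $5\eta$ of $\bar\nu_{\mathbf j}[q_j]$.*

*Proof.* Each equals $\bar\nu_{\mathbf j}[q_j]\le2$ times a factor between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. The error is at most $4\eta/(1-\eta)\le5\eta$. ∎

### A.3 Proof of Theorem 2

Fix a state and define $\underline d(\mathbf a)=\min_{i,b}d(b,\mathbf a_{-i})$. Then $|\underline d|\le1$, and $\underline d(\mathbf a)\le d(\phi\mathbf a)$ for every test. By (1), $\mu\le C\underline d$. Set
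$$\sigma=N^{-1/(k+2)},\quad \Lambda=\frac{24AC\iota^2}{\eta^5},\quad n_0=\lceil\Lambda\sigma N\rceil,\quad p_-=\frac{\eta}{CN},\quad p_+=\frac{6\iota}{\eta^2n_0},$$
and let $T_0=(2k+3)n_0$.

Call $\mathbf a$ *heavy* if $\underline d(\mathbf a)\ge p_+$, and *light* if $p_-\le\underline d(\mathbf a)<p_+$. Discard the other profiles, whose $\mu$-mass is at most $\eta$. Let $\nu$ be the restriction of $\underline d$ to the light profiles. If $|\nu|<\eta/C$, discard those too, losing at most another $\eta$.

**Heavy profiles.** Add the point mass at each heavy $\mathbf a$ to the menu. To estimate $q_j(\mathbf a)$, sum the scores of the tuples at $\phi\mathbf a$ among the first $n_0$, and divide by $n_0d(\phi\mathbf a)$. This estimate is unbiased, its mean is at least one, and its independent terms are at most $2/(n_0p_+)$. By Lemma 11, its relative error exceeds $\eta$ with probability at most $2e^{-\iota}$.

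**Light profiles.** Suppose these were not discarded. Then $p_-<p_+$, which forces $\sigma<6C\iota/(\eta^3\Lambda)\le1/4$.

From the remaining tuples, form $k+1$ batches with independent $\mathrm{Poisson}(n_0)$ sizes. The tuples run out with probability at most $e^{-(k+1)n_0/3}\le e^{-\iota}$. After charging this failure probability, we may analyze the batches as if the supply were infinite. The observations at distinct pairs (batch, profile) are then independent.

A profile $\mathbf b$ with $d(\mathbf b)\ge p_-$ appears in a given batch with the known probability
$$1-e^{-n_0d(\mathbf b)}\ge1-e^{-4\sigma}\ge2\sigma.$$
By independent thinning, retain its first tuple in that batch with overall probability exactly $2\sigma$. For a sequence $\mathbf j$ of $k$ or $k+1$ tests $j_l=(i_l,\phi_l,y_l)$ and a light $\mathbf a$, let $Y_l(\mathbf a)$ be the score $y_l$ of the tuple retained at $\phi_l\mathbf a$ in batch $l$. Set $Y_l(\mathbf a)=0$ if there is no such tuple. Define, on the light profiles,
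$$W_{\mathbf j}(\mathbf a)=\nu(\mathbf a)\prod_l\frac{Y_l(\mathbf a)}{2\sigma}.$$
The batches are independent, so $\mathbb EW_{\mathbf j}=\nu_{\mathbf j}$.

Each quantity in (3) is a sum over $\mathbf a$ with mean at least $|\nu|\ge\eta/C$. Its terms are at most
$$p_+\sigma^{-(k+1)}=p_+\sigma N\le\frac{6\iota}{\eta^2\Lambda}.$$
The pair (batch $l$, profile $\mathbf b$) affects only the terms with $\phi_l\mathbf a=\mathbf b$, and there are at most $A$ of these. By Lemma 11, the relative error exceeds $\eta$ with probability at most
$$2\exp\Big(-\frac{\eta^5\Lambda}{18AC\iota}\Big)\le2e^{-\iota}.$$
Add the items and estimates of Lemma 10 to the menu.

**The menu is good.** The total failure probability is at most $2(NJ+3J^{k+1}+1)e^{-\iota}\le\delta/(2S)$. Outside this event, all estimates are accurate to within $10\eta$.

To approximate $\mu$, reproduce its heavy part exactly. Replace its light part using Lemmas 1 and 10, at a cost of at most $2\ln C/k+5\eta$. Move the discarded mass to any item, at a cost of at most $2\eta$. An item exists because the discarded mass is less than one. The menu is thus $(2\ln C/k)$-good, and Lemma 9 completes the proof. ∎

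### A.4 Proof of Proposition 3

Consider the product distributions that satisfy (1) at $s$. Group them by rounding every marginal probability down to a multiple of $\eta/(mA)$. Let $\mathcal M_s$ contain one member of each group. Members of a group are within $\eta$ in total variation, and $\ln|\mathcal M_s|\le mA\ln(1+mA/\eta)$.

Estimate $\rho[q_j]$ by the sample mean of $y\cdot(\phi\diamond\rho)(\mathbf a)/d(\mathbf a)$, which lies in $[0,2C]$. By Lemma 11, $T_0=\lceil6C(\iota+\ln|\mathcal M_s|)/\eta^2\rceil$ tuples give a $0$-good menu with probability at least $1-\delta/(2S)$. Take the largest such $T_0$ over the states and apply Lemma 9. ∎

### A.5 Proof of Theorem 4

Define $t$ by $(1-t)^k=16/C$. Since $C\ge64$, we have $\ln(C/16)\ge\frac13\ln C$, and so
$$t\ge\tfrac16\min\{1,\ln C/k\}.\tag{4}$$

**The game.** The states are $s_0$, a working state $w$, and three absorbing states $z,o_0,o_1$.

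- From $s_0$, play moves to $w$ if $a_1=0$, and to $o_{a_2}$ if $a_1=1$.
- From $w$, it moves to $z$ with probability $\theta(\mathbf a)\in\{0,t\}$ and otherwise stays at $w$.
- Player 1 earns $1$ at $w$, $o_0$ and $o_1$. Player 2 earns $1/2$ at $o_0$ and $h\in\{0,1\}$ at $o_1$. All other rewards are zero.

Let $d_A$ be uniform, and let $d_S$ be uniform on the four states other than $o_1$. Draw $h$ uniformly. Independently for each profile, set $\theta(\mathbf a)=0$ with probability $4/C$.

**A covered equilibrium.** Let $U=\{\mathbf a:\theta(\mathbf a)=0\}$, and let $\mathcal E$ be the event $|U|\ge2N/C$. A Chernoff bound gives $\Pr(\mathcal E^c)\le e^{-N/(2C)}\le e^{-4}$.

On $\mathcal E$, let $\pi^*$ set $a_1=a_2=0$ at $s_0$, play uniformly on $U$ at $w$, and choose all other actions uniformly. Player 1 receives her maximal return $\gamma H$. Every other player receives zero under each of her modifications. So $\pi^*$ is an exact CE.

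The marginals $\pi^*_{-i}$ are at most $2/|U|\le C/N$ at $w$, and at most $8/N$ elsewhere. No unilateral deviation reaches $o_1$. Hence $\pi^*$ is $(C,4)$-covered.

**What the data reveal.** Let $\mathcal D$ denote the dataset. The probability that some pair $(w,\mathbf a)$ appears more than $k$ times is at most
$$N\binom n{k+1}(4N)^{-(k+1)}\le\frac1{32}.$$
If none does, Bayes' rule gives, for every $\mathbf a$,
$$\Pr(\theta(\mathbf a)=0\mid\mathcal D)\le\frac4C(1-t)^{-k}=\frac14.\tag{5}$$
By Markov's inequality, $\Pr(\mathcal E\mid\mathcal D)\ge1/2$ except with probability $2e^{-4}$.

Now condition the prior on $\mathcal E$. With probability at least $1-1/32-3e^{-4}>0.9$, the dataset satisfies
$$\Pr(\theta(\mathbf a)=0\mid\mathcal D,\mathcal E)\le\tfrac12\qquad\text{for all }\mathbf a.$$
The bit $h$ is still uniform and independent of $(\mathcal D,\theta)$.

**Every output has a large gap.** Fix such a dataset and an output policy. Let $p$ be its probability of playing $a_1=1$ at $s_0$. By always playing $h$, player 2 gains $\gamma Hp/4$ in posterior expectation.

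For any fixed sequence $\mathbf a_1,\mathbf a_2,\dots$ of profiles played at $w$, Hölder's inequality bounds the posterior probability of surviving $\ell\ge1$ steps:
$$\mathbb E\prod_{l=1}^{\ell}(1-\theta(\mathbf a_l))\le\prod_{l=1}^\ell\big(\mathbb E(1-\theta(\mathbf a_l))^\ell\big)^{1/\ell}\le\frac{1+(1-t)^\ell}2.$$
While play remains at $w$, survival is the only feedback. Thus every policy, including a history-dependent one, is a mixture of such sequences with weights independent of $\theta$.

By always playing $1$, player 1 secures $\gamma H$. Her expected gain is therefore at least
$$(1-p)\frac\gamma2\sum_{\ell\ge0}\gamma^\ell\big(1-(1-t)^\ell\big)=(1-p)\frac{\gamma H\xi}{2},\qquad \xi=\frac{\gamma Ht}{1+\gamma Ht}.$$
Splitting at $p=2/3$, one of the two gains is at least $\gamma H\xi/6$. Finally, $\xi\ge\frac12\min\{1,\gamma Ht\}$, so (4) gives the claimed bound on average over the games in $\mathcal E$. It therefore holds for one of them. ∎

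### A.6 Proof of Corollary 5

Let $u=1/(1-\alpha)$. For the lower bound, apply Theorem 4 with $k=\lceil u\rceil\le2u$.

For the upper bound, the trivial bound $H$ suffices if $u<6$. Otherwise take $k=\lceil u\rceil-3\ge u/2$. Then $1-1/(k+2)<\alpha$, so Theorem 2 applies for large $m$ with any fixed $\varepsilon$ and $\delta$. The expected gap is at most $\min\{H,\ 8H^2\ln C/u+\varepsilon+\delta H\}$. Choose $\varepsilon$ and $\delta$ small. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 6

Summing (1) over $\mathbf a_{-i}$ shows that every individual action has behavior probability at least $1/C$. A refresh therefore makes any prescribed change of at most one coordinate with probability at least $1/(mC)$.

**(a)** Take $\nu=d$, so that $\mu\le C\nu$. For $\ell\in\{k,k+1\}$, say that a session *follows* $\mathbf j\in\mathcal J^\ell$ from $\mathbf a$ if its first $2\ell$ profiles are
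$$\mathbf a,\ \phi_1\mathbf a,\ \mathbf a,\ \phi_2\mathbf a,\ \dots,\ \mathbf a,\ \phi_\ell\mathbf a.$$
Given $\mathbf a^1=\mathbf a$, this has a known probability $p_{\mathbf j}(\mathbf a)\ge(mC)^{-2\ell}$. Each such session contributes $\prod_lY_l/(T_0p_{\mathbf j}(\mathbf a))$ to $W_{\mathbf j}(\mathbf a)$, where $Y_l$ is the score $y_l$ of tuple $2l$. The scores are independent given the profiles, so $\mathbb EW_{\mathbf j}=\nu_{\mathbf j}$.

Each quantity in (3) is a sum over independent sessions. Its mean is at least one, and its terms are at most $(2m^2C^2)^{k+1}/T_0$. Take $T_0=\lceil3\iota\eta^{-2}(2m^2C^2)^{k+1}\rceil$. By Lemma 11, the hypothesis of Lemma 10 fails with probability at most $6J^{k+1}e^{-\iota}\le\delta/(2S)$. When it holds, Lemmas 1 and 10 give a $(2\ln C/k)$-good menu. Apply Lemma 9.

**(b)** Take $T_0=\lceil6C\iota/\eta^2\rceil$. Let the menu consist of the point masses at the first profiles of the $T_0$ sessions.

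We approximate $\mu$ by a weighted form of the sampling argument of Babichenko et al. (2014). Give each session's first profile the weight $\mu(\mathbf a^1)/(T_0d(\mathbf a^1))\le C/T_0$. By Lemma 11, the total weight and all weighted sums of the $q_j$ have relative error at most $\eta$, except with probability $2(J+1)e^{-\iota}$. After normalization, this mixture is within $5\eta$ of $\mu$.

Each later profile in a session equals $\phi\mathbf a^1$ with a known probability of at least $1/(mC)$. Estimate $q_j(\mathbf a^1)$ by weighting the scores of these tuples by the inverse of that probability and averaging over the $L-1$ trembles. If $L\ge1+6mC(\iota+\ln T_0)/\eta^2$, all $T_0J$ estimates have error at most $2\eta$, except with probability $2Je^{-\iota}$. The menu is then $0$-good, and Lemma 9 applies. ∎

### B.2 Proof of Theorem 7

For part (b), use $k=1$ throughout. Define $t$ as in Appendix A.5. All limits are as $m\to\infty$.

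**The game.** Let $M=m-1$ and $x=(a_1,\dots,a_M)\in\{0,1\}^M$. Write $x^{(i)}$ for $x$ with coordinate $i$ flipped. Independently for each $x$, set $\theta_x=0$ with probability $4/C$, and $\theta_x=t$ otherwise. Given $\theta$, draw independent bits $B_{x,i}\sim\mathrm{Bernoulli}(\theta_x)$ for all pairs with $x_i=0$. These bits are fixed as part of the game.

Player $i\le M$ earns $0$ if $x_i=0$, and $B_{x^{(i)},i}$ if $x_i=1$. Let $Z$ be the set of $x$ with fewer than $M/4$ zeros, and let $h$ be an independent uniform bit. Player $m$ earns $\mathbb 1[x\in Z,\ a_m=h]$.

Let $U=\{x\notin Z:\theta_x=0\}$. Every profile in $U\times\{0,1\}$ is a pure NE, so the uniform distribution on this set is an exact CE. By Hoeffding's inequality, $|Z|\le e^{-M/8}2^M$. Hence $|U|\ge N/C$ with probability $1-o(1)$. In that case the marginals in (1) are at most $1/|U|\le C/N$, as required.

**What the data reveal.** Each logged $x$ is uniform, and the logged profiles are independent of the game. With probability $1-o(1)$, all of the following hold.

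- No logged point lies in $Z$. The failure probability is at most $ne^{-M/8}$.
- Points from different sessions are at Hamming distance greater than two. The failure probability is at most $n^2M^22^{-M}$.
- No session visits $k+1$ distinct neighbors of a common point. This follows from Lemma 12 in case (a), and is trivial in case (b).

On this event, $h$ is uniform given the data, and every $x$ has at most $k$ logged neighbors. The bit $B_{x,i}$ is revealed only if $x^{(i)}$ is logged. As in (5), $\Pr(\theta_x=0\mid\mathcal D)\le1/4$. Each unrevealed bit therefore has posterior mean at least $3t/4$.

**Every output has a large gap.** Let $p$ be the output's probability that $x\in Z$. By playing $h$, player $m$ gains $p/2$ in posterior expectation. By playing $1$, player $i\le M$ gains
$$\sum_{x:\,x_i=0}\hat\pi(x)B_{x,i}\ge0.$$
Averaged over $i\le M$, this gain has posterior mean at least
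$$(1-p)\Big(\frac14-\frac kM\Big)\frac{3t}4\ge\frac{(1-p)t}8$$
for large $m$. So the posterior expected gap is at least $t/16$.

The gap always lies in $[0,1]$. Removing the exceptional datasets and the games that fail the coverage condition therefore costs $o(1)$. Now use (4). ∎

### B.3 Proof of Corollary 8

Turn the game of Theorem 7 into a Markov game by moving to an absorbing state with zero reward after the first step. Let $d_S$ be uniform on these two states, and add three unreachable states. Gaps are unchanged, and $C_S=2$. Taking $k=\lceil\beta\rceil+2\le4\beta$ gives the lower bound.

For the upper bound, use the trivial bound $H$ if $\beta<12$. Otherwise take $k=\lceil\beta/4\rceil$ and $L=2k+2$. With all parameters except $m$ fixed, $\iota=O(m)$. Appendix B.1 then uses $O(m^{2k+3})=o(m^\beta)$ tuples. The expected gap is at most $\min\{H,\ 16H^2\ln C/\beta+\varepsilon+\delta H\}$. ∎

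## C Auxiliary Lemmas

The first lemma is a standard Chernoff bound under limited dependence (cf. Gavinsky et al., 2015).

**Lemma 11.** *Let $X=\sum_uX_u$, where the $X_u\in[0,B]$ are functions of independent random variables, each of which affects at most $D$ terms. For $\eta\in(0,1)$,*
$$\Pr\big(|X-\mathbb EX|>\eta\,\mathbb EX\big)\le2\exp\Big(-\frac{\eta^2\,\mathbb EX}{3BD}\Big).$$

*Proof.* Finner's inequality (1992) states that nonnegative functions $F_u$ with this dependence structure satisfy $\mathbb E\prod_uF_u\le\prod_u(\mathbb EF_u^D)^{1/D}$. Apply it to $F_u=e^{\lambda X_u}$ and use convexity of the exponential on $[0,B]$. For every real $\lambda$, this gives
$$\mathbb Ee^{\lambda X}\le\exp\Big(\frac{\mathbb EX}{BD}\big(e^{\lambda BD}-1\big)\Big).$$
The usual multiplicative Chernoff calculation now applies to $X/(BD)$. ∎

**Lemma 12.** *Fix $k\ge3$ and let $n\le m^{k-2}$. Under uniform revision data, the probability that some session visits $k+1$ distinct neighbors of a common point of $\{0,1\}^M$ is $O_k(1/m)$.*

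*Proof.* Ignore the steps that leave $x$ unchanged. Each remaining step flips a uniformly random coordinate. Fix a center $v$, and put $R=k+1$ and $\lambda=R/(M-R)$, which is below one for large $m$.

At distance $r\le R$ from $v$, the next step moves toward $v$ with probability $r/M\le\lambda/(1+\lambda)$. Hence $\lambda^{\mathrm{distance}}$ is a supermartingale until the distance hits $1$ or $R$. Starting from $r$, the probability of hitting $1$ before $R$ is at most $\lambda^{r-1}$.

Suppose the walk is at a neighbor of $v$. To reach a different neighbor within $n$ steps, it must do one of three things:

1. step to $v$;
2. step to distance $2$ and return to distance $1$ before reaching $R$;
3. reach distance $1$ on one of at most $n$ later excursions from $R-1$, each ending on a return to $R$.

The total probability is at most $1/M+\lambda+n\lambda^{R-2}=O_k(1/m)$. By the strong Markov property, the probability of visiting $k$ further distinct neighbors is $O_k(m^{-k})$. Take a union bound over the $n$ possible first visits and the $M$ centers adjacent to the point visited. The result is $O_k(nm^{1-k})=O_k(1/m)$. ∎
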